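\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks,citecolor=black,linkcolor=black,urlcolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rev}{\operatorname{Rev}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\hp}{\widehat p}
\newcommand{\hu}{\widehat u}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Sharp Guarantee for Empirical Revenue Maximization\\ at Every Sample Size via Backward Supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical revenue maximization (ERM) learns a price by choosing the one that earns the most on a sample of past values. If the value distribution is regular, ERM with one sample earns at least half of the optimal revenue in expectation, and two samples are known to give a better guarantee. It has remained open whether the one-sample guarantee holds at larger sample sizes, where ERM can overfit to a few high values. We prove that it does, in a strong form. For every sample size and every regular distribution, the probability that ERM earns at most a fraction $t$ of the optimum is at most $t$. This bound is attained with one sample, and it is attained again in the limit of many samples. We also show that the expected fraction exceeds one half by an absolute constant whenever there are at least two samples. The proof uses a backward supermartingale from false discovery rate theory, which we stop at a time that is allowed to look ahead.
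\end{abstract}

\section{Introduction}
The classical theory of optimal pricing assumes that the seller knows the distribution of the buyer's value \cite{myerson}. In practice the seller has data instead, and pricing is a learning problem. Its sample complexity is now well understood \cite{cole,huang,guo}. Much less is known about the most natural learning rule, empirical revenue maximization (ERM), which posts the price that would have earned the most on the data. Values are unbounded and the target is a multiplicative approximation, so uniform convergence does not apply.

The starting point of this subject is a theorem of Dhangwatnotai, Roughgarden and Yan \cite{dry}: with one sample from a regular distribution, ERM earns at least half of the optimal revenue in expectation. No deterministic rule has a better one-sample guarantee \cite{huang}. Babaioff, Gonczarowski, Mansour and Moran \cite{babaioff} asked whether more data makes the worst-case guarantee of ERM better or worse. They found a regular distribution on which a second sample lowers the revenue, and they proved that two samples nevertheless guarantee a fraction $0.509$. Daskalakis and Zampetakis \cite{dz} raised this to $0.558$ by semidefinite programming. Both analyses are specific to two samples, and they leave larger sample sizes open.

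The results available for larger samples concern other rules. The near-optimal guarantees for regular distributions in \cite{dry,huang} are for a guarded version of ERM that may not post the highest sample values, and Allouah, Bahamou and Besbes \cite{allouah} obtain guarantees for small samples from rules based on order statistics. The guard is there for a reason: as observed in \cite{dry}, one large value can mislead ERM no matter how much data there is. Consider, then, a seller who reruns ERM each time a new value is recorded. She is guaranteed half of the optimal revenue after one observation and after two. To our knowledge, this guarantee had not been established for her after any later observation.

\subsection{Problem Setup and Contributions}
Let $V\ge 0$ be a random value that is not almost surely zero. Write
\[
\rev(p)=p\,\P(V\ge p),\qquad \opt=\sup_{p\ge0}\rev(p).
\]
For $0<u\le1$, let $v(u)=\sup\{p:\P(V\ge p)\ge u\}$, and call $R(u)=u\,v(u)$ the revenue curve. The distribution is \textit{regular} if $R$ is concave. For distributions with a density, this is Myerson's condition that the virtual value be nondecreasing. Given independent copies $V_1,\ldots,V_n$ of $V$, ERM posts
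\[
\hp\in\operatorname*{argmax}_{p\ge0}\; p\cdot\#\{i:V_i\ge p\},
\]
with ties broken arbitrarily. Its worst-case guarantee is
\[
\alpha_n=\inf\frac{\E\,\rev(\hp)}{\opt},
\]
where the infimum is over all regular distributions. In this notation, $\alpha_1=1/2$ and $\alpha_2\ge0.558$.

Our main result, Theorem~\ref{thm:tail}, states that for every $n$ and every regular distribution,
\begin{equation}\label{eq:main}
\P\big(\rev(\hp)\le t\cdot\opt\big)\le t\qquad\text{for all }0\le t\le1.
\end{equation}
Thus the fraction of the optimum that ERM earns is stochastically at least a uniform random variable, and $\alpha_n\ge1/2$ for all $n$. The bound is an equality for one distribution when $n=1$. It also cannot be improved at any $t$ by assuming that $n$ is large (Proposition~\ref{prop:sharp}). In expectation, however, additional samples always improve on one: Theorem~\ref{thm:gap} gives $\inf_{n\ge2}\alpha_n>1/2$. This answers the comparison with one sample at every sample size. The margin we prove is small, and for $n=2$ the bound of \cite{dz} on the expectation is stronger than ours.

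The difficulty in proving \eqref{eq:main} is that prices that are too high can, on their own, use up almost all of the error probability $t$. We show that every chance of choosing a price that is too low is offset by a smaller chance of choosing one that is too high. This rests on an inequality that may be useful elsewhere (Proposition~\ref{prop:elastic}): at a price below the optimal one, the probability that the data favor a further price cut is at most the elasticity of demand.

\section{Preliminaries}\label{sec:prelim}
We work with quantiles. The curve $R$ is positive on $(0,1)$ and extends continuously to $[0,1]$. Its maximum is $\opt$, which we normalize to $1$. Write $V_i=v(U_i)$ with $U_1,\ldots,U_n$ independent and uniform on $[0,1]$, and set
\[
N(u)=\#\{i:U_i\le u\},\qquad X(u)=N(u)\,v(u),\qquad \overline X(u)=\max_{u\le w\le1}X(w).
\]
The process $X$ is right-continuous and jumps only upward, so these maxima are attained. Almost surely $\hp$ is a sample value. Let $\hu$ be the largest $U_i$ with $v(U_i)=\hp$. Then $\hu$ maximizes $X$, and $\rev(\hp)\ge R(\hu)$. It therefore suffices to bound $R(\hu)$ from below for an arbitrary sample point $\hu$ that maximizes $X$.

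Fix a maximizer $q$ of $R$. We may assume that $q>0$. Otherwise, replace $v(u)$ by $v(\max\{u,\epsilon\})$. The new curve $\min\{R(u),u\,v(\epsilon)\}$ is concave and has its maximum $R(\epsilon)$ at $\epsilon$. The sample is unchanged with probability at least $1-n\epsilon$, and our bounds pass to the limit $\epsilon\to0$. On $[q,1]$, the curve $R$ is nonincreasing and $v$ is strictly decreasing.

We will repeatedly use the following identity of Daniels \cite{daniels} and Simes \cite{simes}.

\begin{lemma}\label{lm:simes}
Let $\xi_{(1)}\le\cdots\le\xi_{(m)}$ be the order statistics of $m\ge1$ independent uniform variables on $[0,1]$. For $0\le a\le1$,
\[
\P\big(\xi_{(k)}\le ka/m\text{ for some }k\big)=a.
\]
\end{lemma}

We also use two processes that run backward from $u=1$. Let $\F_u=\sigma(N(w):w\ge u)$. For $w<w'$, the law of $N(w)$ given $\F_{w'}$ is binomial with parameters $N(w')$ and $w/w'$. Hence $N(u)/u$ is a backward martingale \cite{storey}. Next, move the last sample point to the origin, and define
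\[
K(u)=1+\#\{i<n:U_i\le u\},\qquad Z(u)=\frac{nu}{K(u)},\qquad \G_u=\sigma(K(w):w\ge u).
\]
A binomial variable $B$ with parameters $k$ and $\theta$ satisfies
\[
\E\frac1{1+B}=\frac{1-(1-\theta)^{k+1}}{(k+1)\theta}\le\frac1{(k+1)\theta}.
\]
It follows that $Z$ is a backward supermartingale:
\begin{equation}\label{eq:super}
\E\big(Z(w)\mid\G_{w'}\big)\le Z(w')\quad\text{for }w<w',\qquad Z(1)=1.
\end{equation}
Stopping a backward supermartingale with one added to its denominator is the technique behind false discovery rate control for knockoffs and their aggregation \cite{barber,su}.

Finally, by symmetry among the sample points, every nonnegative functional $\Phi$ of a path on $[u,1]$ satisfies
\begin{equation}\label{eq:loo}
\E\big[N(u)\,\Phi(N)\big]=nu\,\E\,\Phi(K),
\end{equation}
where the product on the left is zero if $N(u)=0$.

\section{Bounding the Lower Tail}\label{sec:tail}
We first let ERM search over the low prices, which correspond to $[q,1]$, and then ask whether a high price overturns its choice. On $[q,1]$, the maximum of $X$ can occur only at $q$ or at a sample point. Since $v$ is strictly decreasing there, the maximizer $W$ is almost surely unique. Put $S=R(W)$, which is $\F_q$-measurable. Either $\hu\le q$ or $\hu=W$, so for $0<t<1$,
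\begin{equation}\label{eq:split}
\{R(\hu)<t\}\subset\{S<t\}\cup H_t,\qquad\text{where } H_t=\{\hu\le q,\ R(\hu)<t\}.
\end{equation}

Both events on the right are governed by one function. For $u\in[q,1]$ with $R(u)>0$, let
\[
Y(u)=\frac{X(u)}{\overline X(u)}\in[0,1],\qquad y(u)=\E\,Y(u).
\]
The ratio $Y(u)$ compares the empirical revenue of the price $v(u)$ with the best empirical revenue at that price or below. If $Y(q)$ is small, some low price looks very good, and a high price is unlikely to beat it.

\begin{lemma}\label{lm:high}
For $0<t<1$, we have $\P(H_t\mid\F_q)\le t\,Y(q)$.
\end{lemma}

\subsection{Balancing High and Low Prices}
Our main result is the following.

\begin{theorem}\label{thm:tail}
For every $n\ge1$, every regular distribution and every $0\le t\le1$,
\[
\P\big(\rev(\hp)\le t\cdot\opt\big)\le t.
\]
In particular, $\E\,\rev(\hp)\ge\opt/2$.
\end{theorem}

Two more lemmas account for the low prices. Like Lemma~\ref{lm:high}, they are proved in the Appendix. For $0<t<1$, let
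\[
r_t=\max\{u\in[q,1]:R(u)\ge t\}.
\]
If $r_t<1$ then $R(r_t)=t$, and if $r_t=1$ then $y(r_t)=1$.

\begin{lemma}\label{lm:low}
For $0<t<1$,
\[
\E\Big[\big(1-t\,Y(q)\big)\one_{S<t}\Big]\le1-y(r_t).
\]
\end{lemma}

\begin{lemma}\label{lm:mono}
The function $(1-y(u))/R(u)$ is nonincreasing on $[q,1)$. Consequently, for $0<t<1$,
\[
1-y(r_t)\le t\,\big(1-y(q)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Fix $0<t<1$ and define
\[
\Delta_t=t\,Y(q)-\P(H_t\mid\F_q),\qquad \Gamma_t=t\big(1-y(q)\big)-\big(1-y(r_t)\big).
\]
By \eqref{eq:split} and Lemma~\ref{lm:low},
\begin{align}
\P\big(R(\hu)<t\big)
&\le\P(S<t)+\E\big[(t\,Y(q)-\Delta_t)\one_{S\ge t}\big]\nonumber\\
&=\E\big[(1-t\,Y(q))\one_{S<t}\big]+t\,y(q)-\E\big[\Delta_t\one_{S\ge t}\big]\nonumber\\
&\le t-\Gamma_t-\E\big[\Delta_t\one_{S\ge t}\big].\label{eq:slack}
\end{align}
Lemma~\ref{lm:high} gives $\Delta_t\ge0$, and Lemma~\ref{lm:mono} gives $\Gamma_t\ge0$. Hence $\P(R(\hu)<t)\le t$. Applying this at levels that decrease to $t$ gives $\P(R(\hu)\le t)\le t$ for $0\le t<1$, and the case $t=1$ is trivial. Integrating over $t$ gives the bound on the expectation.
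\end{proof}

The proof uses concavity only on $[q,1]$. Theorem~\ref{thm:tail} therefore holds for every distribution whose revenue curve attains its maximum at some $q>0$ and is concave on $[q,1]$. Above the optimal price, the distribution may be irregular.

\subsection{Stopping with Look-Ahead}
Lemma~\ref{lm:mono} is the central step, and it comes from integrating a local statement. If $R$ is differentiable at $u\in(q,1)$, the elasticity of demand at the price $v(u)$ is
\[
\eta(u)=\frac{v(u)}{-u\,v'(u)}=\frac{v(u)}{v(u)-R'(u)}\in(0,1].
\]
At such a price, a cut does not increase the true revenue. The next result bounds the probability that the sample suggests otherwise.

\begin{proposition}\label{prop:elastic}
If $R$ is differentiable at $u\in(q,1)$, then for every $n\ge1$,
\[
\P\big(X(u)<\overline X(u)\big)\le\eta(u).
\]
\end{proposition}

A leave-one-out argument, of the kind used for step-up tests in \cite{by}, bounds this probability by $\eta(u)\,\E Z(\tau)$. Roughly, $\tau$ is the last quantile whose empirical revenue matches that of $u$. Optional stopping does not apply, because $\tau$ depends on the count at $u$, which the backward filtration has not yet revealed. The dependence has a favorable sign, however. The process keeps running when the count at $u$ is large, and a large count tends to make $Z$ small. The following lemma makes this precise. The use of association in martingale inequalities goes back to \cite{newman}.

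\begin{lemma}\label{lm:stop}
Let $1=w_0>w_1>\cdots>w_L\ge u>0$ be deterministic, and let $\tau$ take values in $\{w_0,\ldots,w_L\}$. Suppose that for each $j<L$ there is a $\G_{w_j}$-measurable variable $A_j$ such that
\[
\{\tau<w_j\}=\{K(u)>A_j\}.
\]
Then $\E Z(\tau)\le1$.
\end{lemma}

\subsection{Setting Reserve Prices}
The guarantee carries over to reserve prices by the reduction of \cite{dry}. Suppose that competition presents a bidder with a threshold $\theta$, and that she is offered the price $\max\{\theta,\hp\}$. Then
\[
\rev\big(\max\{\theta,\hp\}\big)\ge\frac{\rev(\hp)}{\opt}\cdot\sup_{p\ge\theta}\rev(p).
\]
This is immediate if $\theta\le\hp$. If $\hp<\theta\le p$, it follows from $\rev(\theta)\ge\min\{\rev(\hp),\rev(p)\}$, which holds because $\rev$ is unimodal. Hence, with probability at least $1-t$, the learned reserve earns at least a fraction $t$ of the best available revenue for all thresholds simultaneously.

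\section{Sharpness and Strict Improvement}\label{sec:sharp}
It is natural to ask whether a large sample permits a better tail bound. The answer is no: at each quantile, the worst case for many samples tends to the worst case for one.

\begin{proposition}\label{prop:sharp}
If $n=1$ and $\P(V\ge p)=1/(1+p)$ for $p\ge0$, then Theorem~\ref{thm:tail} holds with equality for all $t$. Moreover, for each $0<t<1$,
\[
\lim_{n\to\infty}\ \sup\ \P\big(\rev(\hp)\le t\cdot\opt\big)=t,
\]
where the supremum is over all regular distributions. Also, $\limsup_{n}\alpha_n\le3/4$.
\end{proposition}

The distributions that give this limit depend on $t$. Once $n\ge2$, no single distribution can be nearly extremal at all levels, and the expectation is bounded away from one half.

\begin{theorem}\label{thm:gap}
There is an absolute constant $c>0$ such that $\alpha_n\ge1/2+c$ for every $n\ge2$. In addition, $\liminf_n\alpha_n\ge0.516$.
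\end{theorem}

The proof estimates the two terms subtracted in \eqref{eq:slack}. The first is bounded away from zero, after integration over $t$, when the sample is unlikely to contain a value above the optimal price. The second takes over when the sample has a fixed positive chance of containing two such values. The argument gives $c=10^{-7}$, so the first assertion should be read as a qualitative one.

\section{Discussion}
We have shown that the one-sample guarantee for ERM holds at every sample size, both in expectation and at every quantile. Among tail bounds that do not depend on $n$, ours is the best possible. In expectation, any number of samples beyond one gives a strictly better worst case.

We have not determined the values $\alpha_n$, and we expect them to be well above our lower bounds. Better estimates will have to couple the different levels $t$, since Proposition~\ref{prop:sharp} rules out a uniform gain at any single level. Another direction is to learn auctions for several bidders with different distributions. There the empirical optimum is no longer a single threshold, and it is not clear which process should take the place of $Z$.

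\clearpage
\appendix
\section{Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:high}]
As in the analysis of random sampling auctions \cite{feige,alaei}, we reduce a bad price to an unusually large count of high values. Condition on $\F_q$, and write $m=N(q)$ and $Y=Y(q)$. If $m=0$, then $H_t$ cannot occur. Otherwise, $R(q)=1$ gives
\[
\overline X(q)=\frac{m}{qY}.
\]
The variables $\xi_{(k)}=U_{(k)}/q$, for $k\le m$, are conditionally the order statistics of $m$ independent uniforms. On $H_t$, we have $\hu=U_{(k)}$ for some $k\le m$, and
\[
\frac{kt}{U_{(k)}}>\frac{k\,R(U_{(k)})}{U_{(k)}}=X(\hu)\ge\overline X(q).
\]
Therefore this index $k$ satisfies
\begin{equation}\label{eq:cross}
\xi_{(k)}<\frac{k\,tY}{m}.
\end{equation}
Lemma~\ref{lm:simes} with $a=tY$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:low}]
Write $r=r_t$. If $r=1$, both sides vanish. Assume that $r<1$, so that $R(r)=t$. Condition on $\F_r$, and put $M=\overline X(r)>0$. Let $D$ be the event that $X(u)\ge M$ for some $u\in[q,r]$. By the uniqueness of $W$, almost surely
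\[
D=\{W\le r\}=\{S\ge t\}.
\]
On $D$, let $\sigma$ be the largest $u\in[q,r]$ with $X(u)\ge M$. On $D^c$, let $\sigma=q$. This is a backward stopping time.

On $D$ we have $X(\sigma)=M$. This follows from right-continuity if $\sigma<r$, and from the definition of $M$ if $\sigma=r$. Thus $\sigma$ equals $q$ or solves $v(\sigma)=M/k$ for some $k\le n$. Given $\F_r$, it has finitely many possible values, and the discrete optional stopping theorem gives
\begin{equation}\label{eq:ost}
\E\left(\frac{N(\sigma)}{\sigma}\,\Big|\,\F_r\right)=\frac{N(r)}{r}=\frac{M\,Y(r)}{t}.
\end{equation}
On $D$, we have $N(\sigma)/\sigma=M/R(\sigma)\le M/t$. On $D^c$, we have $\overline X(q)=M$, so $N(\sigma)/\sigma=X(q)=M\,Y(q)$. Multiplying \eqref{eq:ost} by $t/M$ and taking expectations, we obtain
\[
y(r)\le\P(S\ge t)+t\,\E\big[Y(q)\one_{S<t}\big].
\]
This is a rearrangement of the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:stop}]
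We have
\[
Z(\tau)=1+\sum_{j<L}\one_{K(u)>A_j}\big(Z(w_{j+1})-Z(w_j)\big),
\]
so it suffices to show that each summand has nonpositive mean. Condition on $\G_{w_j}$, which fixes $A_j$ and $Z(w_j)$. Given also $K(w_{j+1})=k$, the variable $K(u)-1$ is binomial with parameters $k-1$ and $u/w_{j+1}$. The conditional probability of $\{K(u)>A_j\}$ is therefore nondecreasing in $k$. On the other hand, $Z(w_{j+1})=nw_{j+1}/k$ is decreasing in $k$. Chebyshev's association inequality and \eqref{eq:super} give
\begin{align*}
\E\big(\one_{K(u)>A_j}Z(w_{j+1})\mid\G_{w_j}\big)
&\le\P\big(K(u)>A_j\mid\G_{w_j}\big)\,\E\big(Z(w_{j+1})\mid\G_{w_j}\big)\\
&\le\P\big(K(u)>A_j\mid\G_{w_j}\big)\,Z(w_j).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elastic}]
Write $p=v(u)$ and $\gamma=-R'(u)\ge0$, so that $\eta=\eta(u)=p/(p+\gamma)$. By concavity, $w\,v(w)\le up-\gamma(w-u)$ for $w\ge u$. Equivalently,
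\begin{equation}\label{eq:tangent}
1-\frac{v(w)}{p}\ge\frac{w-u}{\eta\,w}\qquad\text{for }u\le w\le1.
\end{equation}
Define
\begin{align*}
T&=\max\{w\in[u,1]:N(w)v(w)\ge N(u)\,p\},\\
\tau&=\max\{w\in[u,1]:K(w)v(w)\ge(K(u)-1)\,p\}.
\end{align*}
Both sets are closed and contain $u$. If $X(u)<\overline X(u)$, then $N(T)>N(u)$. With the convention $0/0=0$, it follows that
\[
\one_{X(u)<\overline X(u)}\le\sum_{i=1}^n\frac{\one_{u<U_i\le T}}{N(T)-N(u)}.
\]
All $n$ terms have the same mean, so consider the last one. If $u<U_n\le T$, then $N(u)=K(u)-1$, and $N=K$ on $[U_n,1]$. Hence $T=\tau$ on this event. Since $U_n$ is independent of $K$,
\begin{equation}\label{eq:one-out}
\P\big(X(u)<\overline X(u)\big)\le\E\left[\frac{n(\tau-u)}{K(\tau)-K(u)+1}\right].
\end{equation}
The definition of $\tau$ and \eqref{eq:tangent} imply
\[
K(\tau)-K(u)+1\ge K(\tau)\left(1-\frac{v(\tau)}{p}\right)\ge\frac{K(\tau)(\tau-u)}{\eta\,\tau}.
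\]
Thus the right side of \eqref{eq:one-out} is at most $\eta\,\E Z(\tau)$.

It remains to check the hypotheses of Lemma~\ref{lm:stop}. If $\tau<1$, right-continuity gives $K(\tau)v(\tau)=(K(u)-1)p$. As $v$ is strictly decreasing on $[u,1]$, the variable $\tau$ takes values in a deterministic finite subset of $[u,1]$, which we may take to contain $1$. For every $w$ in this set,
\[
\{\tau<w\}=\Big\{K(u)>1+\frac1p\max_{w\le w'\le1}K(w')v(w')\Big\},
\]
and the threshold on the right is $\G_w$-measurable. Hence $\E Z(\tau)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:mono}]
For $q\le u<1$, let
\[
Q(u)=\max_{u\le w\le1}K(w)v(w),\qquad \pi(u)=\P\big(X(u)=\overline X(u)\big).
\]
The event defining $\pi(u)$ forces $N(u)\ge1$ almost surely. Two applications of \eqref{eq:loo} therefore give
\begin{equation}\label{eq:two-loo}
\frac{y(u)}{R(u)}=\E\frac{n}{Q(u)},\qquad
\frac{\pi(u)}{u}=\E\left[\frac{n\,\one_{K(u)v(u)=Q(u)}}{K(u)}\right].
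\end{equation}
The path $Q$ is continuous. Between consecutive jumps of $K$, it is the maximum of $K(u)v(u)$ and a constant. Moreover, $v$ is positive, Lipschitz and strictly decreasing on compact subintervals of $[q,1)$. So $1/Q$ is absolutely continuous on these intervals, and almost everywhere
\[
\left(\frac1Q\right)'(u)=\frac{\one_{K(u)v(u)=Q(u)}}{K(u)}\cdot\frac{-v'(u)}{v(u)^2}.
\]
Let $q\le a<b<1$. By Tonelli's theorem, \eqref{eq:two-loo} and the identity $-u\,v'(u)=v(u)-R'(u)$,
\[
\frac{y(b)}{R(b)}-\frac{y(a)}{R(a)}=\int_a^b\frac{\pi(u)\big(v(u)-R'(u)\big)}{R(u)^2}\,du.
\]
Proposition~\ref{prop:elastic} says that $\pi(u)\ge1-\eta(u)$ almost everywhere, which makes the numerator at least $-R'(u)$. The integral is thus at least $1/R(b)-1/R(a)$, and monotonicity follows. For the last assertion, take $a=q$ and $b=r_t$ when $r_t<1$. When $r_t=1$, its left side is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
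The first distribution has $R(u)=1-u$ and no atoms. With one sample, $\rev(\hp)=1-U_1$ is uniform.

For the limit, fix $0<s<t$ and $\delta>0$. Consider the linear revenue curve $R(u)=s+(1-s)u$, which has $\opt=1$. Its distribution has no atoms, so $\rev(\hp)=R(\hu)$. Let $\ell=(t-s)/(1-s)>0$, so that $R(u)<t$ for $u<\ell$.

By Lemma~\ref{lm:simes}, with probability $s/(1+\delta)$ there is an index $k$ with $U_{(k)}\le ks/((1+\delta)n)$. On this event,
\[
\max_u X(u)\ge\frac{ks}{U_{(k)}}\ge(1+\delta)n.
\]
By the Glivenko--Cantelli theorem, with probability tending to one,
\[
\overline X(\ell)\le\sup_{u\ge\ell}\frac{N(u)}{u}<(1+\delta)n.
\]
When both events occur, $\hu<\ell$. Letting $\delta\to0$, we conclude that $\liminf_n\P(\rev(\hp)<t)\ge s$ for this distribution. Letting $s\uparrow t$ and applying Theorem~\ref{thm:tail} proves the limit. The same example gives $\limsup_n\alpha_n\le1-s(1-t)$, which tends to $3/4$ as $s\uparrow t=1/2$.
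\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $n\ge2$. Write $m=N(q)$, $Y=Y(q)$ and $g=\E R(\hu)-1/2$. Integrating \eqref{eq:slack} gives
\begin{equation}\label{eq:gap0}
g\ge\int_0^1\Gamma_t\,dt+\E\int_0^S\Delta_t\,dt,
\end{equation}
where both integrands are nonnegative.

\medskip\noindent\textit{Step 1: the slack at high prices.}
Condition on $\F_q$ and suppose that $m\ge2$. We keep the notation $\xi_{(k)}$ from the proof of Lemma~\ref{lm:high}. Put
\[
M=\overline X(q)=\frac{m}{qY},\qquad u_1=\sup\{u\in(0,q]:v(u)\ge M\},\qquad \rho=Mu_1,
\]
with $u_1=0$ if the set is empty. Fix $0<t<S$ and let $a=tY$.

Suppose first that $t\le\rho$. On $H_t$ we have $R(\hu)<\rho\le R(u_1)$. Since $R$ is nondecreasing on $[0,q]$, this gives $\hu<u_1$. Hence $v(\hu)\ge M$ and $\hu<t/M$, so $\xi_{(1)}<a/m$. Because $(1-a/m)^m\ge(1-a/2)^2$,
\begin{equation}\label{eq:below}
\Delta_t\ge a-1+(1-a/m)^m\ge\frac{t^2Y^2}{4}.
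\end{equation}

Suppose next that $t>\rho$, and consider the event
\[
G=\Big\{\frac{\rho Y}{m}<\xi_{(1)}\le\frac am,\quad \xi_{(k)}>\frac{ka}{m}\text{ for }2\le k\le m\Big\}.
\]
Both $G$ and $H_t$ are contained in the event of Lemma~\ref{lm:simes}, which has probability $a$. They are also disjoint. Indeed, on their intersection \eqref{eq:cross} would force $\hu=U_{(1)}$. Then $v(\hu)=X(\hu)\ge M$, so $\xi_{(1)}\le u_1/q=\rho Y/m$, contrary to the definition of $G$. Thus $\Delta_t\ge\P(G\mid\F_q)$.

To compute this probability, place one point in $(\rho Y/m,a/m]$ and the other $m-1$ points in $(a/m,1]$. Then apply Lemma~\ref{lm:simes} to the latter points. This gives
\begin{align*}
\P(G\mid\F_q)&=(t-\rho)Y\Big(1-\frac am\Big)^{m-1}\Big(1-\frac{(m-1)a}{m-a}\Big)\\
&=(t-\rho)Y\Big(1-\frac am\Big)^{m-2}(1-a).
\end{align*}
Since $(1-a/m)^{m-2}\ge1/\mathrm e>1/3$ and $1-a\ge S-t$,
\begin{equation}\label{eq:above}
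\Delta_t\ge\frac{Y^2(t-\rho)(S-t)}{3}.
\end{equation}
Let $b=\min\{\rho,S\}$. Integrating \eqref{eq:below} and \eqref{eq:above} and minimizing over $b\in[0,S]$, we find
\[
\int_0^S\Delta_t\,dt\ge Y^2\left(\frac{b^3}{12}+\frac{(S-b)^3}{18}\right)\ge\frac{Y^2S^3}{(\sqrt{12}+\sqrt{18})^2}\ge\frac{Y^2S^3}{60}.
\]
Hence \eqref{eq:gap0} implies
\begin{equation}\label{eq:gap1}
g\ge\int_0^1\Gamma_t\,dt+\frac1{60}\,\E\big[Y^2S^3\one_{m\ge2}\big].
\end{equation}

\medskip\noindent\textit{Step 2: the case $nq\le1/16$.}
Concavity and $R(1)\ge0$ give $r_t\ge1-t$. Since $R$ is nonincreasing on $[q,1]$, the first identity in \eqref{eq:two-loo} yields
\begin{equation}\label{eq:yinf}
y(r_t)\ge\E\inf_{1-t\le w\le1}Z(w).
\end{equation}
This also holds when $r_t=1$, because $Z(1)=1$. For $n\ge2$,
\[
\frac1{Z(w)}=\frac{K(w)}{nw}\le\frac1{n-1}\sum_{i<n}\frac{1+\one_{U_i\le w}}{2w}.
\]
If $t\le1/2$ and $w\ge1-t$, the $i$th summand is at most $1/\max\{U_i,1-t\}$. This variable has mean $1+\lambda$, where $\lambda=-\log(1-t)<1$. By Jensen's inequality, $y(r_t)\ge1/(1+\lambda)$. Therefore
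\[
t-\big(1-y(r_t)\big)\ge\frac{t-(1-t)\lambda}{1+\lambda}\ge\frac{t^2}{4},
\]
where we used $t-(1-t)\lambda=\sum_{k\ge2}t^k/(k(k-1))$. Also, $y(q)\le\P(m\ge1)\le nq\le1/16$. It follows that
\[
g\ge\int_0^{1/2}\Gamma_t\,dt\ge\int_0^{1/2}\Big(\frac{t^2}4-\frac t{16}\Big)dt=\frac1{384}.
\]

\medskip\noindent\textit{Step 3: the case $nq>1/16$.}
From the definitions of $Y$ and $S$,
\[
YS=\frac{N(q)/q}{N(W)/W}\ge Y_0:=\frac{N(q)/q}{\max_{q\le w\le1}N(w)/w}.
\]
In particular, $Y^2S^3\ge Y_0^3$. By \eqref{eq:loo}, $\E Y_0=\E\inf_{q\le w\le1}Z(w)$.

Lemma~\ref{lm:simes} shows that
\[
\zeta=\inf_{w:\,K(w)\ge2}\frac{(n-1)w}{K(w)-1}
\]
is uniform on $[0,1]$. For $w\ge q$, we have $Z(w)\ge nq$ if $K(w)=1$, and $Z(w)\ge\zeta/2$ otherwise. Thus
\[
\E Y_0\ge\E\min\{nq,\zeta/2\}\ge\frac{\min\{nq,1\}}4\ge\frac{\P(m\ge1)}4.
\]
Since $Y_0=0$ when $m=0$, this says that $\E(Y_0\mid m\ge1)\ge1/4$.

When $m\ge1$, moving a sample point from $(q,1]$ into $[0,q]$ does not increase any of the ratios $N(w)/N(q)$ with $w\ge q$. So $\E(Y_0\mid m)$ is nondecreasing in $m$, and $\E(Y_0\mid m\ge2)\ge1/4$. Jensen's inequality and \eqref{eq:gap1} now give
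\[
g\ge\frac{\P(m\ge2)}{60\cdot64}.
\]
The probability $\P(m\ge2)$ is nondecreasing in $q$, so
\[
\P(m\ge2)\ge\binom n2\frac1{(16n)^2}\Big(1-\frac1{16n}\Big)^{n-2}\ge\frac1{1024}.
\]
The last step is an equality for $n=2$. For $n\ge3$ it follows from $(n-1)/n\ge2/3$ and $(1-1/(16n))^{n-2}\ge15/16$. Hence $g>10^{-7}$. Together with Step 2, this proves the first assertion.

\medskip\noindent\textit{Step 4: large samples.}
For each $t<1$, the right side of \eqref{eq:yinf} tends to $1$ by the Glivenko--Cantelli theorem, and it does not depend on the distribution. Lemma~\ref{lm:low} gives $(1-t)\,\P(S<t)\le1-y(r_t)$, so $S\to1$ in probability, uniformly over regular distributions. By bounded convergence, \eqref{eq:gap1} becomes
\[
g\ge\E\left[\frac{1-Y}{2}+\frac{Y^2}{60}\one_{m\ge2}\right]-o(1),
\]
again uniformly. The expression in brackets is nonnegative. It equals $1/2$ when $m=0$ and is at least $1/60$ when $m\ge2$. Therefore
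\[
g\ge\frac{1+29\,\P(m=0)-\P(m=1)}{60}-o(1).
\]
If $nq\le20$ and $n$ is large, then $\P(m=1)=\frac{nq}{1-q}\P(m=0)\le29\,\P(m=0)$. If $nq>20$, then $\P(m=1)\le nq\,\mathrm e^{-nq/2}<0.001$. In both cases $g\ge0.999/60-o(1)$, which proves the second assertion.
\end{proof}

\end{document}
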